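# Dimension Reduction for Data with Unknown, Value-Dependent and Heterogeneous Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dimension reduction methods need only the covariance matrix $K$ between $N$ observations, estimated from $D$ features. Ling, Liu and Xue gave a consistent and asymptotically normal estimator of $K$ when each entry is observed with a known probability that does not depend on its value. We reach the same conclusions, at the same rate $D^{-1/2}$, when entry $(i,s)$ with value $y$ is observed with probability $p_{is}a_i(y)b_s(y)$ and all three factors are unknown. In particular, every feature may have its own arbitrary dropout curve. For $N\ge5$ we determine exactly which covariance matrices can be estimated in this model. We also show that consistent estimation becomes impossible once the product form is dropped.

## 1 Introduction

Dual principal component analysis, multidimensional scaling and the Gaussian process latent variable model (GPLVM) all work from the Gram matrix. In GPLVM this matrix estimates a covariance matrix $K$, with the features acting as independent replicates [Lawrence, 2005]. Missing entries bias the estimate. Ling et al. [2021] removed the bias for known, heterogeneous observation probabilities, and proved variance bounds, asymptotic normality and consistency. Their proofs require the mask to be independent of the values. However, in single-cell RNA sequencing, their main application, dropout depends on the expression level [Pierson and Yau, 2015], and the dependence may differ between genes and between cells.

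Value-independent missingness is well understood, including operator-norm rates and unknown probabilities [Lounici, 2014, Cai and Zhang, 2016, Pavez and Ortega, 2021, Abdalla, 2024]. For value-dependent missingness, Bhattacharyya et al. [2025] learn a Gaussian whose censoring sets are known. Unknown self-censoring has been treated with observed covariates [Tang et al., 2003], with pivot variables in probabilistic PCA [Sportisse et al., 2020], and with a completeness condition and parametric working models [Li et al., 2023]. These works assume that the replicates share one mechanism. Verchand et al. [2026] allow an arbitrary mechanism on a fraction of the data, and the required sample size then grows exponentially in the inverse of the target error.

In this work, each replicate has its own unknown selection function, so there are as many nuisance functions as replicates. To our knowledge, no parametric rate was previously available in this setting. First, we construct an asymptotically normal estimator of $K$ with variance of order $1/D$ (sec. 2.2). Secondly, we prove that our condition on $K$ is necessary and that the product form of the mechanism cannot be dropped (sec. 2.3). Finally, we obtain the entrywise rate $\sqrt{\log N/D}$ using at most twelve observations at a time (sec. 2.4).

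Several tools are classical. Removing incidental parameters by conditioning goes back to Andersen [1970]. Conditioning on order statistics is due to Kalbfleisch [1978] and was applied to selection bias by Liang and Qin [2000]. Li et al. [2024] use it for matrix completion, with one curve shared by all entries. We also use undersmoothed series estimation, as in Newey [1997], and Le Cam's two-mixture method. The new steps are the recovery of $K$ from permutations within a single replicate, the exact criterion, and the matching construction of mixtures.

## 2 Proposed estimators

In this section, we recall the result to be improved, introduce the larger model and the estimator, and then establish the limits of estimation. All proofs are in the supplementary material.

### 2.1 For data with value-independent missingness

Let the columns of the complete $N\times D$ matrix $\tilde Y$ be independent, and let the indicators $h_{is}$ be independent given $\tilde Y$, with
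$$
\tilde{\mathbf y}_{:,s}\sim\mathcal N(\mathbf 0,K),\qquad h_{is}\mid\tilde Y\sim\mathrm{Bernoulli}\big(\pi_{is}(\tilde y_{is})\big),\qquad y_{is}=h_{is}\tilde y_{is}. \tag{1}
$$
Here $K$ is positive definite, and we observe $(h_{is},y_{is})$.

Suppose that $\pi_{is}\equiv p_{is}$ is a known constant and $\sum_sp_{is}p_{js}\asymp D$. Ling et al. [2021, Propositions 2–3 and Corollary 1] show that $\tilde G_{ij}=\sum_sy_{is}y_{js}/\sum_sp_{is}p_{js}$, $i\ne j$, and its diagonal analogue are unbiased and asymptotically normal, with variance of order $1/D$.

This fails when $\pi_{is}$ is not constant. Take $\pi_{is}(y)=1\{y>0\}$ and $K_{ij}=0$, and use the correct marginal probabilities $p_{is}=1/2$. Then $\tilde G_{ij}$ converges to $(2/\pi)\sqrt{K_{ii}K_{jj}}$.

### 2.2 For data with value-dependent missingness

Fix a compact interval $T$ of positive length. An entry is *usable* if it is observed and lies in $T$. A *block* is a set $S\subseteq[N]$ with $|S|\ge5$. For fixed $N$ one may take $S=[N]$. We make two assumptions.

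**(A)** For $y\in T$, we have $\pi_{is}(y)=p_{is}\,a_i(y)\,b_s(y)$. The numbers $p_{is}\ge0$ and the measurable functions $b_s\ge0$ are arbitrary, and $\|\log a_i\|_{C^2(T)}\le L$.

**(B)** For all $y\in T^S$, we have $\sum_{s=1}^D\prod_{l\in S}\pi_{ls}(y_l)\ge\kappa D$, where $\kappa>0$.

All factors in (A) are unknown, and $\pi_{is}$ is unrestricted outside $T$. Thus $\log\pi_{is}(y)$ may contain each of the three two-way interactions between observation, feature and value. Assumption (B) is the block version of the overlap condition in sec. 2.1. It holds whenever the $\pi_{is}$ are bounded away from zero on $T$.

Write $K_U$ for the principal submatrix on $U$, and put $\Omega^U=(K_U)^{-1}$. We assume that the eigenvalues of $K_S$ lie in $[1/\Lambda,\Lambda]$. Let $\mathcal K_S$ be the set of symmetric matrices on $S$ with eigenvalues in $[1/(2\Lambda),2\Lambda]$. Unless stated otherwise, the positive constants $c,C$ depend only on $T,L,\kappa,\Lambda$ and $|S|$.

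**Eliminating $p_{is}$ and $b_s$.** For $U\subseteq S$, the event that all entries of feature $s$ in $U$ are usable, with values $y\in T^U$, has density
$$
\mathrm{const}_{U,s}\cdot e^{\psi_U^*(y)}\prod_{l\in U}b_s(y_l),\qquad \psi^*_U(y)=\sum_{l\in U}\log a_l(y_l)-\tfrac12y^\top\Omega^Uy. \tag{2}
$$
The last product is invariant under every permutation $\sigma$ of the coordinates. Given the unordered values, the arrangement $\sigma y$ therefore has probability proportional to $e^{\psi^*_U(\sigma y)}$.

Conditioning also removes part of $\Omega^U$. To describe what remains, let $A=(A^U)_{\emptyset\ne U\subseteq S}$ be a family of symmetric matrices. Let $\theta(A)$ be the vector of all contrasts
$$
A^U_{lk}-A^U_{mk}\qquad\text{and}\qquad (A^U_{ll}-A^U_{mm})-\big(A^{\{l,m\}}_{ll}-A^{\{l,m\}}_{mm}\big), \tag{3}
$$
where the indices in each contrast are distinct elements of $U$. We write $\theta(K_S)$ for $\theta((\Omega^U)_U)$.

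**The estimator.** Divide $T$ into $J=\lceil D^{2/7}\rceil$ equal cells. For continuous functions $g_l$ that are linear on each cell, and a family $A$, put
$$
\psi_U(y)=\sum_{l\in U}g_l(y_l)-\tfrac12y^\top A^Uy .
$$
Let $W_s\subseteq S$ index the usable entries of feature $s$, and write $y_{Us}=(y_{ls})_{l\in U}$.

1. Minimise over $(g,A)$ the convex function
$$
\ell=\frac1D\sum_{s=1}^D\ \sum_{\emptyset\ne U\subseteq W_s}\log\sum_\sigma\exp\{\psi_U(\sigma y_{Us})-\psi_U(y_{Us})\}. \tag{4}
$$
Put $\hat\theta=\theta(\hat A)$, or $\hat\theta=0$ if there is no minimiser.
2. Let $\hat K$ minimise the Euclidean distance $|\theta(K')-\hat\theta|$ over $K'\in\mathcal K_S$.

**Regular matrices.** An index $i$ is *isolated* in $S$ if $K_{ij}=0$ for all $j\in S\setminus\{i\}$. Two indices $l,m$ are *twins* in $S$ if
$$
K_{kl}(K_{mm}+K_{lm})=K_{km}(K_{ll}+K_{lm})\quad\text{for all }k\in S\setminus\{l,m\}. \tag{5}
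$$
We call $K_S$ *regular* if no index is isolated and no $|S|-1$ indices are pairwise twins. The non-regular matrices form a set of Lebesgue measure zero.

**Proposition 1.** *Let $S$ be a block.*

*(a) If $K_S$ is regular, the derivative of $\theta$ at $K_S$ is injective, and*
$$
\|K'-K_S\|\le C|\theta(K')-\theta(K_S)|\quad\text{for all }K'\in\mathcal K_S .
$$
*Here $C$ may depend on $K_S$, but is uniform on compact sets of regular matrices.*

*(b) If $K_S$ is not regular, there is an index $i$ such that $K'=(\Omega^S+te_ie_i^\top)^{-1}$ satisfies $\theta(K')=\theta(K_S)$ for all $t>0$.*

*(c) If $N\ge5$ and $K$ is regular, every pair of indices lies in a block $S$ with $K_S$ regular and $|S|\le12$.*

The next two propositions are the counterparts of the results recalled in sec. 2.1.

**Proposition 2.** *Assume (A) and (B). For $1\le u\le D^{1/7}$, with probability at least $1-Ce^{-u}$,*
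$$
|\hat\theta-\theta(K_S)|+|\theta(\hat K)-\theta(K_S)|\le C\sqrt{u/D}. \tag{6}
$$
*If $K_S$ is regular, then for all $i,j\in S$ and all $D\ge C$,*
$$
|\mathbb E\hat K_{ij}-K_{ij}|\le CD^{-4/7},\qquad \frac cD\le\mathrm{Var}(\hat K_{ij})\le\frac CD, \tag{7}
$$
*where the constants may also depend on $K_S$.*

**Proposition 3.** *Assume (A) and (B), and let $K_S$ be regular. For all $i,j\in S$, as $D\to\infty$,*
$$
\frac{\hat K_{ij}-K_{ij}}{\sqrt{\mathrm{Var}(\hat K_{ij})}}\ \overset{dist.}{\longrightarrow}\ \mathcal N(0,1).
$$

Compared with sec. 2.1, exact unbiasedness is replaced by a negligible bias, overlap is required for blocks instead of pairs, and $K_S$ must be regular. We now show that the last requirement cannot be avoided.

### 2.3 Limits of estimation

In this subsection $N\ge5$ is fixed and $S=[N]$. Call a mechanism *mild* if it satisfies (A) with $L=1$, and every $\pi_{is}$ lies in $[1/6,3/4]$ on $T$ and vanishes outside $T$. Mild mechanisms satisfy (B).

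**Proposition 4.** *There is $c=c(T,\Lambda,N)>0$ with the following property. Let $K,K'\in\mathcal K_S$ satisfy $0<\|K-K'\|\le c$.*

*(a) Suppose $|\theta(K)-\theta(K')|\le c/\sqrt D$. For every estimator, there is a mild mechanism under which, at $K$ or at $K'$, the error is at least $\|K-K'\|/2$ with probability at least $1/3$.*

*(b) If $\theta(K)=\theta(K')$, no estimator is consistent at both $K$ and $K'$ under all mild mechanisms.*

By (6), $\hat K$ separates matrices whose contrasts differ by a large multiple of $D^{-1/2}$. By part (a), no method separates nearby matrices whose contrasts differ by a small multiple. Locally, conditioning therefore loses only a constant factor, whether or not $K$ is regular. Since $\theta$ is Lipschitz on $\mathcal K_S$, the rate $D^{-1/2}$ is optimal.

**Corollary 1.** *$K$ can be estimated consistently if and only if it is regular, in the following sense.*

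*(a) If $K$ is regular, then $\hat K\to K$ in probability under (A) and (B). This remains true for fixed measurable $a_i$ with $|\log a_i|\le L$, provided that (4) is minimised subject to $|g_l|\le L$ and $\|A^U\|\le\Lambda$.*

*(b) If $K$ is not regular, every neighbourhood of $K$ contains a matrix $K'$ such that no estimator is consistent at both under all mild mechanisms.*

An arbitrarily small and smooth three-way interaction rules out consistency near every $K$.

**Proposition 5.** *Fix any positive definite $K$ and $0<\varepsilon\le1/4$. Consider all mechanisms that vanish outside $T$ and satisfy $\|\pi_{is}-1/2\|_{C^2(T)}\le\varepsilon$. For every $K'\ne K$ sufficiently close to $K$, no estimator is consistent at both under all these mechanisms.*

### 2.4 Impact of the input dimension $D$

When $N$ is large, completely observed features are rare, so we use small blocks. Fix a family $\mathcal S$ of blocks of size at most 12, and compute $\hat\theta_S$ for each. Let $\check K_{ij}$ minimise over $t$ the function
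$$
\max_{S\in\mathcal S:\ i,j\in S}\ \min\big\{|\theta(K')-\hat\theta_S|:\ K'\in\mathcal K_S,\ K'_{ij}=t\big\}. \tag{8}
$$

**Corollary 2.** *Suppose that (A), (B) and the eigenvalue bounds hold on every $S\in\mathcal S$. Let $\mathcal R$ be a compact set of regular matrices of sizes 5 to 12. Suppose that every pair $i,j$ lies in some $S\in\mathcal S$ with $K_S\in\mathcal R$. If $x\ge0$ and $12\log N+x\le D^{1/7}$, then with probability at least $1-Ce^{-x}$,*
$$
\max_{i,j}|\check K_{ij}-K_{ij}|\le C\sqrt{\frac{\log N+x}{D}} .
$$
*The constant depends on $\mathcal R$ but not on $N$.*

A number of features polylogarithmic in $N$ thus suffices. The estimator need not know which blocks are regular, and no bound on $\|K\|$ is required.

## 3 Application of the proposed estimator

The procedure needs only the interval $T$ and the bound $\Lambda$. For single-cell data, $b_s$ is a gene-specific dropout curve and $a_i$ is a cell-specific one. Setting $p_{is}=1$ and taking both curves constant gives the cell-by-gene product that Ling et al. [2021] fit in practice.

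The usual GPLVM covariances are regular. Suppose $K_{lm}=k(\|\mathbf x_l-\mathbf x_m\|)+\tau^2\delta_{lm}$ with $k$ positive and strictly decreasing. Then no index is isolated, and (5) reduces to $K_{kl}=K_{km}$. Every block is therefore regular when the latent distances are distinct.

For $K_{lm}=\mathbf x_l^\top\mathbf x_m+\tau^2\delta_{lm}$ with $\tau>0$, setting $\mathbf x_m=0$ shows that (5) is a non-trivial polynomial equation. Every block is then regular for almost all latent points. In both cases blocks of size five suffice.

The estimate can be supplied to any method based on the Gram matrix. For distance-based methods, $K_{ii}+K_{jj}-2K_{ij}$ is estimated within four times the bound in Corollary 2.

## 4 Conclusion

The covariance matrix behind Gram-matrix-based dimension reduction can be estimated at the parametric rate, with a normal limit, even when every feature has its own unknown dropout curve. Regularity of $K$ is necessary and sufficient for consistent estimation, and the product form of the mechanism cannot be dropped. Our results are theoretical. We have not optimised the constants or assessed the estimator on data.

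## 5 Supplementary Material

### 5.1 Proof for Proposition 1

We first record three facts.

*The kernel of $\theta$.* We have $\theta(A)=0$ if and only if there are numbers $d_l,\alpha_U,\beta_U$ with
$$
A^U=\mathrm{diag}(d_l)_{l\in U}+\alpha_UI+\beta_U\mathbf 1\mathbf 1^\top\quad\text{for all }U. \tag{9}
$$
Indeed, the first contrasts in (3) vanish exactly when each $A^U$ has equal off-diagonal entries. The second vanish exactly when $A^U_{ll}-A^U_{mm}=d_l-d_m$ with $d_l=A^S_{ll}$.

*Schur complements.* For $i\in U$ and $V=U\setminus\{i\}$,
$$
\Omega^U_{VV}-\Omega^V=\omega\omega^\top/\Omega^U_{ii},\qquad\omega=(\Omega^U_{li})_{l\in V}. \tag{10}
$$

*Twins.* Let $z=(K_{mm}+K_{lm})e_l-(K_{ll}+K_{lm})e_m$. Coordinates $l,m$ of $K_Uz$ are $(1,-1)\det K_{\{l,m\}}$, and $z$ is the only vector supported on $\{l,m\}$ with this property. Condition (5) says that the other coordinates of $K_Uz$ vanish. So $l,m$ are twins in $U$ exactly when $\Omega^U(e_l-e_m)$ is supported on $\{l,m\}$, that is, when
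$$
\Omega^U_{kl}=\Omega^U_{km}\quad\text{for all }k\in U\setminus\{l,m\}. \tag{11}
$$
By (5), twins remain twins in subsets. The relation is also transitive. If $l,m$ and $m,n$ are twins, then (11) for $l,n$ is immediate when $k\ne m$, and $\Omega^U_{ml}=\Omega^U_{nl}=\Omega^U_{nm}$.

**(a)** Call a function of a positive definite matrix $K'$ *recoverable* if it equals a smooth function of $\theta(K')$ whenever $\theta(K')$ is near $\theta(K_S)$. Call a row *constant* if its off-diagonal entries are equal.

*Claim.* If $|U|\ge4$ and row $i$ of $\Omega^U$ is not constant, then $\Omega^U_{ii}$ and all off-diagonal entries of $\Omega^U$ are recoverable.

Let $M$ be the matrix in (10). We can choose distinct $l,m,k\in V$ with
$$
x=\omega_l-\omega_m\ne0,\qquad x'=\omega_l+\omega_m-2\omega_k\ne0 .
$$
To do so, order three values that are not all equal as $\omega_1\ge\omega_2\ge\omega_3$. Take $(l,m,k)=(1,2,3)$ if $\omega_1>\omega_2$, and $(2,3,1)$ otherwise. By (3) and (10), the numbers $x$, $x'$ and
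$$
P=M_{lk}-M_{mk}=\frac{x\,\omega_k}{\Omega^U_{ii}},\qquad Q=M_{ll}-M_{mm}=\frac{x(\omega_l+\omega_m)}{\Omega^U_{ii}}
$$
are linear functions of $\theta$. Moreover $Q-2P=xx'/\Omega^U_{ii}\ne0$. The identities
$$
\Omega^U_{ii}=\frac{xx'}{Q-2P},\qquad\omega_k=\frac{Px'}{Q-2P}
$$
hold at every positive definite matrix where the denominator is non-zero. The other off-diagonal entries differ from $\omega_k$ by sums of contrasts. This proves the claim.

If all rows of $\Omega^S$ were constant, all indices would be twins by (11). So the claim recovers the off-diagonal entries of $\Omega^S$ and the diagonal entry of each non-constant row.

Now let row $i$ be constant, and put $V=S\setminus\{i\}$. Its common value is non-zero because $i$ is not isolated. The off-diagonal entries of $\Omega^S_{VV}$ are not all equal, since otherwise the indices in $V$ would be pairwise twins. By (10) the same is true of $\Omega^V$, which therefore has a non-constant row. As $|V|\ge4$, its off-diagonal entries are recoverable. Hence so is
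$$
\Omega^S_{ii}=\frac{\Omega^S_{ij}\Omega^S_{ik}}{\Omega^S_{jk}-\Omega^V_{jk}},\qquad j\ne k\text{ in }V .
$$

We have found a smooth map $\Psi$ with $\Psi(\theta(K'))=K'$ whenever $\theta(K')$ is near $\theta(K_S)$. In particular, the derivative of $\theta$ is injective.

Suppose the inequality fails on a compact set of regular matrices. Then there are matrices $K_n$ converging to a regular $K_\infty$, and $K_n'\in\mathcal K_S$, with $\|K'_n-K_n\|>n|\theta(K_n')-\theta(K_n)|$. The left side is bounded, so $\theta(K'_n)\to\theta(K_\infty)$. This contradicts the Lipschitz continuity of $\Psi$ near $\theta(K_\infty)$.

**(b)** Choose $i$ such that either $i$ is isolated or all other indices are pairwise twins. If $i\in U$, the perturbation adds $te_ie_i^\top$ to $\Omega^U$. If $i\notin U$, apply (10) to $U\cup\{i\}$. The perturbation then adds a multiple of $\omega\omega^\top$, where $\omega$ is zero in the first case and constant, by (11), in the second. The change therefore has the form (9), with $d=te_i$.

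**(c)** There are two disjoint pairs of non-twins. To see this, take non-twins $l,m$. If the other $N-2$ indices contain a pair of non-twins, we are done. Otherwise, by transitivity and regularity, neither $l$ nor $m$ is a twin of any of them, and we pair $l$ and $m$ with two of them.

Add to each pair an index at which (5) fails. Each resulting triple has a non-zero off-diagonal covariance, so at most one of its indices is isolated within it. For each such index, add an index correlated with it. Then add the prescribed indices $i,j$, and an index correlated with each.

This uses at most $6+2+4=12$ indices. If it uses only four, add a further index and one correlated with it. No index of the resulting block is isolated, and deleting any one index leaves a pair of non-twins. ∎

### 5.2 Proof for Proposition 2

We use the following inequality [Pinelis, 1994, Theorem 3.5]. If $\xi_1,\dots,\xi_D$ are independent centred vectors in a Hilbert space with $\|\xi_s\|\le B$, then
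$$
\mathbb P\Big(\Big\|\frac1D\sum_s\xi_s\Big\|>B\sqrt{2u/D}\Big)\le2e^{-u}. \tag{12}
$$

**Step 1: the parameter space.** Given $(g,A)$, let $v_U$ be $\psi_U$ minus its average over all permutations. The families $v=(v_U)_U$ form a Euclidean space $\mathcal V$ with $|v|^2=\sum_U\int_{T^U}v_U^2$, and $\ell$ is a convex function of $v$. We claim that
$$
|\theta(A)|\le C|v|,\qquad\max_U\|v_U\|_\infty\le C\sqrt J\,|v|. \tag{13}
$$

If $\sigma$ exchanges $l$ and $m$, then
$$
v_U(y)-v_U(\sigma y)=q(y_l)-q(y_m)-\tfrac12\vartheta(y_l^2-y_m^2)-(y_l-y_m)\sum_{k\ne l,m}\vartheta_ky_k. \tag{14}
$$
Here $\vartheta_k$ and $\vartheta$ are the contrasts in (3), and $q(x)$ is
$$
g_l(x)-g_m(x)-\tfrac12\big(A^{\{l,m\}}_{ll}-A^{\{l,m\}}_{mm}\big)x^2
$$
minus its mean over $T$.

The left side of (14) has $L^2$ norm at most $2|v|$. For $U=\{l,m\}$ the polynomial part vanishes, which gives $\|q\|_2\le C|v|$. For general $U$ the polynomial part then has norm at most $C|v|$. Its terms are linearly independent, so its coefficients are at most $C|v|$. This is the first bound.

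Since $q$ is quadratic on each cell, $\|q\|_\infty\le C\sqrt J\|q\|_2$. Hence (14) is bounded by $C\sqrt J|v|$. Writing permutations as products of transpositions and averaging over them gives the second bound.

By (13), $\theta$ is a well-defined linear map on $\mathcal V$. Also, $v_U(y)=\langle v,x_U(y)\rangle$ for a vector $x_U(y)\in\mathcal V$ with $|x_U(y)|\le C\sqrt J$.

**Step 2: score and Hessian.** For a family of functions $F=(F_U)$, write
$$
\mathbb P_DF=\frac1D\sum_s\sum_{\emptyset\ne U\subseteq W_s}F_U(y_{Us}).
$$
Assumption (B) passes to subsets of $S$, and the Gaussian densities lie between $c$ and $C$ on $T^U$. Thus, for $F\ge0$,
$$
c\sum_U\int F_U\le\mathbb E\,\mathbb P_DF\le C\sum_U\int F_U. \tag{15}
$$

Put $x_\sigma=x_U(\sigma y)$. Let $w_\sigma\ge c$ be the probabilities proportional to $e^{\psi_U^*(\sigma y)}$, and define
$$
Z=\mathbb P_D\Big(x_{\rm id}-\sum_\sigma w_\sigma x_\sigma\Big),\qquad\hat H=\mathbb P_D\,\mathrm{Cov}_w(x_\sigma),\qquad H=\mathbb E\hat H .
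$$
By (2), the contribution of each feature to $Z$ has mean zero.

Since $\sum_\sigma x_\sigma=0$ and $w_\sigma\ge c$, the operator $\mathrm{Cov}_w(x_\sigma)$ lies between two constant multiples of $\sum_\sigma x_\sigma x_\sigma^\top$. By (15), $cI\preceq H\preceq CI$. Applying (12) to $Z$, and to $\hat H$ in the Frobenius norm, we obtain with probability at least $1-4e^{-u}$
$$
|Z|\le C\sqrt{Ju/D},\qquad\|\hat H-H\|\le CJ\sqrt{u/D}\le CD^{-1/7}. \tag{16}
$$
We may assume that $D$ is large, since otherwise the probability bound for (6) is trivial after enlarging $C$.

**Step 3: linearisation.** Let $v_0$ correspond to $A^U=\Omega^U$ and to the linear interpolants $g_l$ of $\log a_l$. Then $\theta(v_0)=\theta(K_S)$, and the interpolation errors are at most $CJ^{-2}$.

The softmax map has bounded first and second derivatives. Therefore
$$
\nabla\ell(v_0+v)=-Z+\hat Hv+\mathbb P_D\sum_\sigma\epsilon_\sigma x_\sigma,\qquad|\epsilon_\sigma|\le C\Big(J^{-2}+\max_{\sigma'}v_U(\sigma'y)^2\Big).
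$$
On the event (16), $\mathbb P_D\sum_\sigma x_\sigma x_\sigma^\top\preceq CI$. The Cauchy–Schwarz inequality and (13) then give
$$
\Big|\mathbb P_D\sum_\sigma\epsilon_\sigma x_\sigma\Big|\le C\Big(\mathbb P_D\sum_\sigma\epsilon_\sigma^2\Big)^{1/2}\le C\big(J^{-2}+\sqrt J|v|^2\big). \tag{17}
$$

Let $r=C_1\sqrt{Ju/D}$ with $C_1$ a large constant. For $|v|\le r$ we obtain
$$
|\nabla\ell(v_0+v)+Z-Hv|\le C\big(J^{-2}+J^{3/2}u/D\big)\le CuD^{-4/7}\le CD^{-1/7}r .
$$
Consequently $\langle\nabla\ell(v_0+v),v\rangle>0$ on the sphere $|v|=r$. By convexity a minimiser exists, and every minimiser $\hat v$ satisfies $|\hat v-v_0|<r$. Its gradient vanishes, so
$$
|\hat\theta-\theta(K_S)-\theta(H^{-1}Z)|\le CuD^{-4/7}. \tag{18}
$$

**Step 4: the linear term.** For a deterministic $v\in\mathcal V$, write $\langle v,Z\rangle=D^{-1}\sum_sX_s$, where
$$
X_s=\sum_{U\subseteq W_s}F_U(y_{Us}),\qquad F_U(y)=v_U(y)-\sum_\sigma w_\sigma v_U(\sigma y),\qquad F_\emptyset=0 .
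$$
The $X_s$ are independent and centred, and
$$
|X_s|\le C\sqrt J|v|,\qquad c|v|^2\le\frac1D\sum_s\mathbb EX_s^2\le C|v|^2. \tag{19}
$$
The upper bounds follow from (13) and (15).

For the lower bound, condition on the values in a set $W\subseteq S$, all lying in $T$. With probability at least $c$, all other values in $S$ lie outside $T$. Hence (B), followed by Möbius inversion, gives
$$
\frac1D\sum_s\mathbb EX_s^2\ge c\sum_{W}\int_{T^W}\Big(\sum_{U\subseteq W}F_U\Big)^2\ge c\sum_U\int_{T^U}F_U^2 .
$$
The function $F_U-v_U$ is permutation invariant, and so is orthogonal to $v_U$. The last sum is therefore at least $|v|^2$.

Each coordinate of $\theta(H^{-1}Z)$ equals $\langle v,Z\rangle$ for some $|v|\le C$. By (19) and Bernstein's inequality, its absolute value is at most
$$
C\big(\sqrt{u/D}+u\sqrt J/D\big)\le C\sqrt{u/D}
$$
with probability at least $1-2e^{-u}$. Also $uD^{-4/7}\le\sqrt{u/D}$, and the definition of $\hat K$ gives $|\theta(\hat K)-\theta(K_S)|\le2|\hat\theta-\theta(K_S)|$. Together with (18), this proves (6).

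**Step 5: regular matrices.** Put $\delta=\hat\theta-\theta(K_S)$, and let $\dot\theta$ be the derivative of $\theta$ at $K_S$. Proposition 1(a) gives $\|\hat K-K_S\|\le C|\delta|$. For small $\delta$, the matrix $\hat K$ is interior to $\mathcal K_S$, and its first-order condition yields
$$
\hat K-K_S=\dot\theta^+\delta+O(|\delta|^2),\qquad\dot\theta^+=(\dot\theta^\top\dot\theta)^{-1}\dot\theta^\top .
$$
The same bound is trivial when $\delta$ is not small.

The functional $\lambda(v)=(\dot\theta^+\theta(v))_{ij}$ on $\mathcal V$ has norm at most $C$. To bound its norm from below, take $g=0$ and $A^U=-\Omega^U\mathbf 1\mathbf 1^\top\Omega^U$. Then $|v|\le C$ and $\theta(v)=\dot\theta(\mathbf 1\mathbf 1^\top)$, so $\lambda(v)=1$. We can therefore write
$$
\hat K_{ij}-K_{ij}=\langle v^*,Z\rangle+\rho,\qquad c\le|v^*|\le C, \tag{20}
$$
where $v^*$ is the deterministic vector representing $\lambda\circ H^{-1}$.

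By (6) and (18), $\mathbb P(|\rho|>CuD^{-4/7})\le Ce^{-u}$ for $1\le u\le D^{1/7}$. In addition, $|\rho|\le C\sqrt J$ always. Integrating the tail gives $\mathbb E\rho^2\le CD^{-8/7}$. Now (7) follows from (19) and (20). ∎

### 5.3 Proof for Proposition 3

Apply (19) to $v^*$. The summands are bounded by $C\sqrt J=o(\sqrt D)$, and their total variance is of order $D$. Lindeberg's condition therefore holds. Since $\mathbb E\rho^2=o(1/D)$, the remainder in (20) changes neither the limit law nor the leading term of the variance. ∎

### 5.4 Proof for Proposition 4

We construct two priors on $(p_{:,s},b_s)$ under which the observed data have nearly the same law.

**Step 1: an algebra of mixtures.** Consider families $F=(F_U)_{U\subseteq[N]}$ of functions on $T^U$, multiplied componentwise. For $p\in\mathbb R^N$ and a continuous function $b$ on $T$, put
$$
\gamma(p,b)_U(y)=\prod_{l\in U}p_l\,b(y_l),\qquad\gamma(p,b)_\emptyset=1 .
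$$
Call $\gamma(p,b)$ an *atom* if all $p_l$ and all values of $b$ lie in $[1/2,3/4]$.

Let $\mathcal A$ consist of the series $\sum_nt_n\gamma_n$ of atoms with $\sum_n|t_n|<\infty$. Let $\|F\|_{\mathcal A}$ be the infimum of $\sum_n|t_n|$ over all such representations of $F$. This space is closed under absolutely convergent series.

For any $(p,b)$, the map
$$
z\mapsto\gamma\big(\tfrac58+z(p-\tfrac58),\ \tfrac58+z(b-\tfrac58)\big)
$$
is a polynomial of degree at most $2N$, and its values are atoms for small $|z|$. Lagrange interpolation, evaluated at $z=1$, shows that $\gamma(p,b)\in\mathcal A$. Its norm is bounded in terms of $N$, $\max_l|p_l|$ and $\|b\|_\infty$. Since $\gamma(p,b)\gamma(p',b')=\gamma(pp',bb')$, it follows that
$$
\|FF'\|_{\mathcal A}\le C\|F\|_{\mathcal A}\|F'\|_{\mathcal A}. \tag{21}
$$

Identify a function on $T^U$ with the family having that single non-zero component. Averaging $(\prod_{l\in U}p_l)\,\gamma(p,b)$ over $p\in\{-1,1\}^N$ shows that $\prod_{l\in U}b(y_l)\in\mathcal A$. Taking the linear coefficient in $z$ for $b=1+zf$ shows that $\sum_{l\in U}f(y_l)\in\mathcal A$. Thus, for each $U$, the space $\mathcal A$ contains
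$$
1,\qquad\sum_{l\in U}y_l^2,\qquad\Big(\sum_{l\in U}y_l\Big)^2. \tag{22}
$$

**Step 2: from signed to positive mixtures.** Suppose that $R_\emptyset=1$ and $\|R-1\|_{\mathcal A}$ is small enough. We show that there is a probability mixture $M$ of atoms such that $RM$ is also a probability mixture of atoms.

Let $M_0$ be an atom. Suppose $M_n$ is a non-negative combination of atoms with total weight at most $2^{-n}$. By (21), $\|(R-1)M_n\|_{\mathcal A}<2^{-n-1}$. Separating positive and negative coefficients, we can write
$$
(R-1)M_n=P_{n+1}-M_{n+1},
$$
where both terms are non-negative combinations of weight at most $2^{-n-1}$.

For $M=\sum_{n\ge0}M_n$, summing these identities gives $RM=M_0+\sum_{n\ge1}P_n$. The total weight of a combination is its $\emptyset$-component, so $M$ and $RM$ have the same weight. Dividing by it proves the assertion.

**Step 3: the two priors.** Let $\eta=|\theta(K)-\theta(K')|$. Project the family $((K'_U)^{-1}-(K_U)^{-1})_U$ onto the kernel (9). This gives
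$$
(K'_U)^{-1}-(K_U)^{-1}=\mathrm{diag}(d_l)_{l\in U}+\alpha_UI+\beta_U\mathbf 1\mathbf 1^\top+B^U,
$$
with $\|B^U\|\le C\eta$, and with coefficients that can be chosen to satisfy $|d_l|,|\alpha_U|,|\beta_U|\le C\|K-K'\|$. Put $R_\emptyset=1$ and
$$
R_U(y)=\Big(\frac{\det K_U'}{\det K_U}\Big)^{1/2}\exp\Big\{\frac{\alpha_U}2\sum_{l\in U}y_l^2+\frac{\beta_U}2\Big(\sum_{l\in U}y_l\Big)^2\Big\}.
$$
By (22), $\|\log R\|_{\mathcal A}\le C\|K-K'\|$. The exponential series and (21) show that Step 2 applies when $\|K-K'\|\le c$.

Under $K$, take $a_l=1$ and draw $(p_{:,s},b_s)$ independently from the mixture $M$. Under $K'$, take $a_l(y)=e^{d_ly^2/2}$ and draw from $RM$. In both cases set $\pi_{is}=0$ outside $T$. For small $c$ we have $3/4\le a_l\le4/3$ and $\|\log a_l\|_{C^2(T)}\le1$, so every mechanism drawn is mild.

**Step 4: comparison of the laws.** Let $f_U$ and $f'_U$ be the two mixture densities of the event that all entries in $U$ are observed, with given values. Write $\phi$ for a Gaussian density. On $T^U$,
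$$
f_U=\phi_{K_U}M_U,\qquad f'_U=\phi_{K'_U}\,e^{\sum_{l\in U}d_ly_l^2/2}R_UM_U=f_U\,e^{-y^\top B^Uy/2}.
$$
Hence $|f'_U-f_U|\le C\eta$.

By inclusion–exclusion, the event that exactly the entries in $W$ are observed has density
$$
\sum_{U\supseteq W}(-1)^{|U\setminus W|}\int_{T^{U\setminus W}}f_U .
$$
Because the mechanisms are mild, this density is at least $6^{-N}\phi_{K_W}\ge c$ on $T^W$. The $\chi^2$-divergence between the two laws of one feature is therefore at most $C\eta^2$.

For $D$ features the Kullback–Leibler divergence is at most $CD\eta^2$. In case (a), Pinsker's inequality bounds the total variation distance by $1/3$ when $c$ is small. Every test between the two mixtures then has an error probability of at least $1/3$. Apply this to the test that selects the matrix nearer to the estimate. The resulting bound holds on average over one of the priors, and hence for some mild mechanism.

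In case (b) the two mixture laws agree for every $D$. By dominated convergence, consistency for every mild sequence of mechanisms would imply consistency under both mixtures. This is impossible because $K\ne K'$. ∎

### 5.5 Proof for Corollary 1

Part (b) follows from Propositions 1(b) and 4(b). The first assertion of (a) follows from Proposition 2.

Suppose now that $\log a_l$ is only bounded and measurable. Steps 1 and 2 of sec. 5.2 do not use smoothness. Choose piecewise linear functions $g_l$ with $|g_l|\le L$ that converge to $\log a_l$ in $L^2(T)$ as $J\to\infty$. Define $v_0$ from these functions and $A^U=\Omega^U$.

Then $\nabla\ell(v_0)=-Z+\mathbb P_D\sum_\sigma\epsilon_\sigma x_\sigma$, where $\mathbb E\,\mathbb P_D\sum_\sigma\epsilon_\sigma^2\to0$ by (15) and the Lipschitz continuity of softmax. Take $u=\log D$ in (16). The first inequality in (17) shows that $\nabla\ell(v_0)\to0$ in probability.

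On the convex constraint set all permutation probabilities are bounded below. On the event (16), the Hessian of $\ell$ there is at least $c\hat H\succeq c'I$. The constrained minimiser thus satisfies $|\hat v-v_0|\le C|\nabla\ell(v_0)|$. By (13), $\hat\theta\to\theta(K)$ in probability, and Proposition 1(a) completes the proof. ∎

### 5.6 Proof for Proposition 5

Repeat sec. 5.4 with the atoms $(\prod_{l\in U}f_l(y_l))_U$, where $\|f_l-1/2\|_{C^2(T)}\le\varepsilon$. Interpolate along the path $1/2+z(f_l-1/2)$. This shows that such a product family belongs to $\mathcal A$ for all $f_l\in C^2(T)$, with norm bounded in terms of $N$, $\varepsilon$ and $\max_l\|f_l\|_{C^2}$. Hence (21) and Step 2 remain valid.

Averaging over signs now shows that every monomial on every $T^U$ belongs to $\mathcal A$. Take $R_U=\phi_{K_U}/\phi_{K'_U}$. Its logarithm is a quadratic polynomial whose coefficients tend to zero as $K'\to K$. For $K'$ close to $K$, Step 2 gives probability mixtures $M$ and $RM$ with
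$$
\phi_{K_U}M_U=\phi_{K'_U}(RM)_U\quad\text{for all }U .
$$
By inclusion–exclusion the observed laws coincide, and we conclude as in Proposition 4(b). ∎

### 5.7 Proof for Corollary 2

There are at most $N^{12}$ blocks. Apply (6) with $u=12\log N+x$ and take a union bound. With probability at least $1-Ce^{-x}$,
$$
\eta:=\max_{S\in\mathcal S}|\hat\theta_S-\theta(K_S)|\le C\sqrt{(\log N+x)/D}.
$$
The function (8) is at most $\eta$ at $t=K_{ij}$, and hence also at $t=\check K_{ij}$.

Take $S\in\mathcal S$ containing $i,j$ with $K_S\in\mathcal R$. There is then $K'\in\mathcal K_S$ with $K'_{ij}=\check K_{ij}$ and $|\theta(K')-\theta(K_S)|\le2\eta$. Proposition 1(a) gives $|\check K_{ij}-K_{ij}|\le C\eta$. ∎
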